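# EVERY PRIMAL-DUAL ALGORITHM WITH A COST-FREE MEASURE OF PROGRESS HAS AN EXPONENTIAL WORST CASE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the primal-dual algorithm of Dantzig, Ford and Fulkerson, the restricted primal problem contains no costs. It determines both the direction in which the dual solution moves and the quantity whose decrease proves finiteness. We show that these two features by themselves force an exponential worst case. For each even m ≥ 6 we give one system Ax = b with m rows and 4m − 4 columns. Every algorithm having both features, however it is fitted to A and b, needs at least 2^(m/2−2) iterations on this system for some nonnegative costs, when started from the zero dual solution.

## 1. INTRODUCTION

Kuhn's routine for the assignment problem [15] chooses each dual change from the pattern of zeros in the reduced cost matrix. Its efficiency is proved from that pattern as well, since each change enlarges either the matching or the set of labeled lines. The rules of Edmonds and Karp [8], Hassin [13, 10], and Goldberg and Tarjan [12] for network problems are of the same character. Dantzig, Ford and Fulkerson [5] carried this plan over to general linear programs, measuring progress by the least sum of errors in the restricted primal problem.

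Zadeh [20] showed that their choice of measure permits exponentially many iterations even on networks. On networks, however, better measures give polynomial algorithms, and one may ask whether some measure does so for every matrix. The known extensions of the network rules [14, 6, 9] have bounds that depend on subdeterminants or circuit imbalances. Exponential examples are known for particular methods, such as the parametric [18] and the gravitational [17]. Black [4] has given such examples for all shadow rules and for steepest edge in any given norm, and Disser, Loho, Maat and Mosis [7] have proved lower bounds for ranking-based pivot rules. Each of these results prescribes the form of the rule.

Here we prescribe no form. The measure may be any function of A, b and the set of columns with zero reduced cost. It need not be convex or easy to compute, and the dual solution need not follow edges. The answer is nevertheless negative, even for matrices with entries 0, ±1 and at most three nonzeros per column (Theorem 3). For such matrices with at most two nonzeros per column, and integer b, it is positive (Theorem 1).

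The authors of [5] remarked that outside the transportation case they saw no way to dispense with the simplex process. Theorem 2 gives a sense in which there is none. Any parametric program [11] in a suitable normal form can be placed inside a larger problem so that, for suitable costs, the algorithm traces its optimal solutions one after another. The same argument shows that a dual simplex rule which reads only A, b and the basis either can cycle or is exponential (Theorem 4).

The matrix is fixed before the measure, but the costs are chosen after it. The lower bound for fixed costs does not cover rules whose finiteness rests only on the dual objective or on a record of past iterations.

## 2. THE PRIMAL AND DUAL PROBLEMS

Let A have m rows and columns a₁, …, aₙ. The primal and dual problems are

(1) minimize c·x subject to Ax = b, x ≥ 0,

(2) maximize b·π subject to aⱼ·π ≤ cⱼ (j = 1, …, n).

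Given a solution π of the inequalities (2), let J be the set of *tight* columns, those with aⱼ·π = cⱼ. The restricted primal asks for a solution of Ax = b, x ≥ 0 that uses only the columns of J. If there is one, both x and π are optimal.

Otherwise we call J *open*. By Farkas' lemma, J is open exactly when there is a direction σ with

(3) b·σ > 0, aⱼ·σ ≤ 0 (j ∈ J).

An *iteration* chooses such a σ and replaces π by π + θσ, with θ as large as (2) allows. If θ is unbounded, (1) is infeasible. The columns of J that stay tight during the move form the *retained set*

(4) K(J, σ) = { j ∈ J : aⱼ·σ = 0 }.

The next tight set has the form

(5) J′ = K(J, σ) ∪ E, ∅ ≠ E ⊆ { j : aⱼ·σ > 0 }.

We call every set (5) a *successor* of J under σ. The costs decide which successor occurs.

## 3. MEASURES OF PROGRESS

Fix A and b, and let w be a real function on the open sets. A direction σ satisfying (3) is *safe* at J if w(J′) < w(J) for every open successor J′ under σ. We call w a *measure of progress* if each open set has at least one safe direction.

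This definition includes every algorithm described in the Summary. Suppose that a rule chooses σ as a function of J, and that w decreases in every iteration between open sets, whatever the costs. Given a successor (5), put cⱼ = 0 on J, cⱼ = aⱼ·σ on E, and cⱼ = 1 + |aⱼ·σ| elsewhere. The first iteration from π = 0 then leads from J to J′. Hence σ is safe.

Our bounds will hold for every run that uses safe directions. The choice among them may be random, or may depend on the history or the costs.

Three kinds of examples may be noted.

(a) *The algorithm of* [5]. Here w(J) is the least sum of the artificial variables, with b ≥ 0 perturbed to avoid degeneracy, and σ is the vector of optimal multipliers. The basic columns are retained, and any new column permits a pivot that lowers w.

(b) *Any convex criterion.* Let N be a convex function with bounded level sets. Among the solutions of (3) with b·σ = 1, minimize N(σ), and then the Euclidean length. The minimizer is unique. By convexity it is unchanged when slack constraints are deleted, so adding a violated constraint makes the pair of values lexicographically larger. The rank of that pair, in reverse order, is a measure of progress. This covers steepest ascent in every norm, including the least-squares method of [2].

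(c) *The mean rule.* Maximize b·σ / Σ|aⱼ·σ| subject to (3), where A has rank m and ties are broken arbitrarily. This is the general form of the network rules [6].

The next theorem justifies (c) and describes the favorable case. Its argument is essentially that of [12, 10, 14]. We repeat it to check that it applies to arbitrary successors.

**Theorem 1.** *Let A and b ≠ 0 be integer, with A of rank m. Suppose that every line orthogonal to m − 1 independent columns contains a nonzero integer vector σ with max|σᵢ| ≤ Δ and Σ|aⱼ·σ| ≤ Δ. Then there is a measure of progress under which every run with safe directions has at most n(1 + Δ ln(Δ²‖b‖₁)) iterations.*

*Proof.* Let ε(J) be the maximum in (c). The hyperplanes aⱼ·σ = 0 divide space into pointed cones on which the denominator is linear. Hence the maximum is attained on one of the lines in the statement. By duality, for ε = ε(J) there is an x with

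(6) Ax = b, xⱼ ≥ −ε (all j), xⱼ ≤ ε (j ∉ J).

Conversely, (6) implies ε(J) ≤ ε. Indeed, for σ satisfying (3) we have, term by term,

(7) b·σ = Σ xⱼ(aⱼ·σ) ≤ ε Σ|aⱼ·σ|.

Consider open sets J₀, J₁, …, each a successor of the preceding one under a maximizing direction. Fix ε = ε(J₀) and a corresponding x. Call a step *conformal* if xⱼ(aⱼ·σ) > 0 whenever aⱼ·σ ≠ 0. Such a step removes only columns with xⱼ < 0, so it preserves (6). It also adds a column with xⱼ > 0. The first step is conformal because equality holds in (7). It follows that ε(J) never increases along the chain.

If the first n steps were all conformal, Jₙ would contain every column and x would be positive, so Jₙ would not be open. At the first nonconformal step, (6) still holds, and some term of (7) with aⱼ·σ ≠ 0 is nonpositive. Thus ε(Jₙ) < ε(J₀). No chain can therefore cycle, and the length of the longest chain from J is a measure for rule (c).

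Now use only the integer directions of the statement. The same term gives ε(Jₙ) ≤ (1 − 1/Δ)ε(J₀), while always 1/Δ ≤ ε(J) ≤ Δ‖b‖₁. The number of sets in the longest such chain from J is the required measure. ∎

For a totally unimodular matrix, cofactors give Δ = n. For a matrix with entries 0, ±1 and at most two nonzeros per column, each line is spanned by a vector with entries 0, ±1, and Δ = 2n.

## 4. THE DOUBLED PROBLEM

We start from a parametric program in the variables y ∈ ℝᵏ and z:

(8) φ(T) = min { z : αⱼ·y + qⱼT − pⱼz ≤ eⱼ (j = 1, …, r) }.

We assume that the minimum is bounded, that

(9) eⱼ > 0 for all j,

and that for some vector ρ,

(10) αⱼ·ρ < pⱼ for all j.

Condition (10) makes (8) feasible for every T. The function φ is convex and piecewise linear. Fix T₁ > 1, and choose L so large that

(11) (L − 2)T + φ(T) ≥ maxⱼ eⱼ (1 ≤ T ≤ T₁).

The *doubled problem* has m = 2k + 2 rows. We write directions as σ = (t, g, y⁺, y⁻) and dual solutions as π = (T, G, Y⁺, Y⁻). The vector b is the first unit vector, so b·σ = t. A column a is specified by the linear form a·σ. For each *side* s = ±1 we take the columns

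(12)

- hˢ = t − sg,
- Hˢ = 2t − sg,
- fⱼˢ = αⱼ·yˢ + qⱼt − pⱼ(sg − Lt) (j = 1, …, r),
- Fⱼˢ = fⱼˢ + Hˢ (j = 1, …, r).

There are n = 4r + 4 columns. Since h⁺ + h⁻ = 2t, the primal is feasible, and every direction with t > 0 makes h⁺ or h⁻ positive. In particular, every step has finite length.

Call a set of columns *loose* if all its forms are strictly negative at some point (0, 0, y⁺, y⁻). The following facts are immediate.

- Subsets of loose sets are loose.
- A set is loose exactly when its parts on the two sides are both loose.
- No loose set contains hˢ or Hˢ.
- A loose set containing fⱼˢ remains loose when Fⱼˢ is added.
- If a set on side s is loose, then for any prescribed t and g its forms can all be made negative by the choice of yˢ.

If a set on side s is not loose, Gordan's theorem gives a nontrivial nonnegative combination of its forms in which yˢ does not occur. This combination has the shape

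(13) Σ λⱼ(aⱼ·σ) = κt − μsg, with μ > 0.

To see that μ > 0, take t = 0, sg = 1 and yˢ = ρ. By (10), every form on side s is negative there.

## 5. THE COURSE OF THE ALGORITHM

Let w be any measure of progress for the doubled problem. Consider the open sets J having a safe direction σ for which K(J, σ) is loose. The empty set is one of them. Let w* be the least value of w on these sets. Then

(14) if J is open, w(J) < w*, and σ is safe at J, the set K(J, σ) is not loose.

Below the level w*, the algorithm must therefore keep some combination (13) tight at all times. We first find a convenient starting set below that level.

**Lemma.** *There are a side s and an open set J₀ with w(J₀) < w\* such that J₀ contains Hˢ, contains none of the columns fⱼˢ, and has a loose part on side −s.*

*Proof.* Choose a set J* and a safe direction σ* such that w(J*) = w* and K* = K(J*, σ*) is loose. Choose s so that hˢ is positive at σ*. Put

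U = K* ∪ { Fⱼˢ : fⱼˢ ∈ K* }.

The set U is loose. Every subset of U ∪ {hˢ, Hˢ} is open, since we may take t = 1 and sg = 2 and then choose y⁺ and y⁻ suitably.

Let J minimize w among the subsets of U ∪ {hˢ}. One of these subsets, K* ∪ {hˢ}, is a successor of J* under σ*. Hence w(J) < w*.

Let σ be safe at J, and write K = K(J, σ). By (14), K is not contained in U, so it contains hˢ. Thus at σ we have

(15) hˢ = 0, Hˢ = t > 0.

No column of U is positive at σ. Otherwise, adding that column to K would give a successor of J inside U ∪ {hˢ} with a smaller value of w.

If fⱼˢ belongs to U, so does Fⱼˢ, and (15) gives fⱼˢ = Fⱼˢ − Hˢ ≤ −t < 0 at σ. Hence K contains no column fⱼˢ.

By (15), J₀ = K ∪ {Hˢ} is a successor of J. It is open, so w(J₀) < w(J) < w*. Its part on side −s lies in K* and is loose. ∎

We now assign the costs

(16) 0 on J₀, eⱼ on fⱼˢ (j = 1, …, r), C on all other columns.

The constant C is chosen as follows. Put M = φ(T₁) + LT₁. For each set on one side that is not loose, fix a combination (13) whose nonzero coefficients λⱼ are at least 1. Take C > 0 larger than every value of these finitely many combinations on the rectangle |t| ≤ T₁, |g| ≤ M. This choice does not depend on w.

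By (9), π = 0 is feasible and its tight set is exactly J₀.

**Theorem 2.** *Let (8) have a bounded minimum and satisfy (9)–(11), and let w be any measure of progress for the doubled problem. With the costs (16), every run from π = 0 with safe directions continues until T ≥ T₁. At every point of its path with 1 ≤ T ≤ T₁, the pair y = Yˢ, z = sG − LT is optimal in (8). The number of iterations is at least the number of linear pieces of φ on [1, T₁].*

*Proof.* Let Φ(T) be the least value of sG allowed, at the given T, by the dual constraints on side s alone. These constraints are feasible by (10). Since Hˢ has cost zero, Φ(T) ≥ 2T. Since π = 0 is feasible, Φ(0) = 0. We claim that

(17) Φ(T) = φ(T) + LT (1 ≤ T ≤ T₁).

The constraints of the columns fⱼˢ are those of (8) with z = sG − LT, which gives "≥". At an optimal solution of (8), condition (11) gives Hˢ ≤ −max eⱼ. So hˢ, Hˢ and all the Fⱼˢ are nonpositive there, and their constraints hold. This proves (17). Convexity of Φ now gives

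(18) 0 ≤ Φ(T) ≤ M (0 ≤ T ≤ T₁).

We show by induction that sG = Φ(T) throughout every iteration that begins with T < T₁. The equation holds at π = 0. Suppose it holds at the current solution π, where T < T₁, and let J be the tight set.

*The part of J on side −s is loose.* Otherwise, consider the combination (13) fixed for that part. Its support is not loose, so it is not contained in J₀ and includes a column of cost C. All columns of the support are tight and all costs are nonnegative. The combination therefore has value at least C at π. This contradicts (18) and the choice of C.

*The set J is open.* Take any solution of the constraints on side s with first coordinate T₁, and subtract (T, G, Yˢ). The result (t, g, yˢ) has t > 0 and makes the tight forms on side s nonpositive. The part of J on side −s is loose, so the remaining coordinates can be chosen to complete a solution of (3).

Thus the algorithm does not stop at π. The set J has been reached from J₀ by safe directions through open sets, so w(J) ≤ w(J₀) < w*.

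*The next move stays on the graph of Φ.* Let σ be the safe direction used. By (14), K(J, σ) is not loose. Its part on side −s is loose, so its part on side s supports a combination (13). These columns remain tight during the move. Hence, along the whole segment,

κT − μsG = Σ λⱼcⱼ.

Every solution of the constraints on side s satisfies the same relation with "≤". Since μ > 0, the value of sG at each point of the segment is the least possible, namely Φ(T). This completes the induction.

The optimality assertion follows from (17). Finally, each iteration moves along a line segment, so it covers an interval of T on which Φ is linear. These intervals cover [1, T₁], and no one of them meets the interiors of two different pieces. ∎

## 6. EXPONENTIAL BOUNDS

For d ≥ 1 we take as (8) the system

(19)

- T − y₀ ≤ 2,
- 2yᵢ₋₁ − yᵢ ≤ 1 and −2yᵢ₋₁ − yᵢ ≤ 1 (i = 1, …, d),
- y₀ + y₁/4 + … + y_d/4ᵈ − z ≤ 1.

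This uses the familiar device of repeated folding [3, 19]. Parametric programs with exponentially many pieces go back to [20, 18].

Condition (9) is clear, and (10) holds with ρᵢ = 3ⁱ/4. Define

ψ_d(x) = x, ψᵢ(x) = x + ¼ ψᵢ₊₁(2|x| − 1).

By downward induction, ψᵢ is convex, all its slopes lie strictly between 0 and 2, and it has 2^(d−i) pieces on [−1, 1]. Indeed, x ↦ 2|x| − 1 maps each half of that interval onto the whole. Each slope u of ψᵢ₊₁ yields the slope 1 − u/2 on the left half and 1 + u/2 on the right.

Since the ψᵢ are increasing, the minimum in (19) is obtained by giving each yᵢ in turn its least allowed value. Thus

(20) φ(T) = ψ₀(T − 2) − 1,

which has 2ᵈ pieces on [1, 3]. On that interval φ ≥ −2, so (11) holds with T₁ = 3 and L = 6. Here k = d + 1 and r = 2d + 2. The doubled problem, which we call D(d), has m = 2d + 4 rows and n = 8d + 12 = 4m − 4 columns.

**Theorem 3.** *For each of the following there is a system Ax = b, with b a unit vector, such that every measure of progress admits costs c ≥ 0 under which every run from π = 0 with safe directions has the stated length.*

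*(I) For even m ≥ 6 and n = 4m − 4: at least 2^(m/2−2) iterations. The costs are integers of O(m) bits.*

*(II) For d ≥ 1, with O(d) rows and columns, entries 0, ±1, and at most three nonzeros per column: at least 2ᵈ iterations. The costs are integers of O(d) bits.*

*(III) For fixed even m ≥ 4 and at most n columns: Ω(n^⌊(m+2)/4⌋) iterations.*

*Proof.* (I) Apply Theorem 2 to D(d). To bound C, choose the combinations (13) with minimal support. Such a support contains at most one column coming from the last line of (19). Its other columns have integer y-parts of length at most √5. Cramer's rule and Hadamard's inequality give integer coefficients λⱼ of size 2^O(d). The coefficients of t and g in (12) are bounded, as is M. So C can be an integer of size 2^O(d).

(II) Multiply by 4ᵈ the four columns of D(d) that come from the last line of (19). This changes nothing if their costs are multiplied likewise. All forms (12) can then be computed from σ by O(d) operations in all. Each operation copies or negates an earlier quantity, or adds or subtracts two distinct earlier quantities. For the four long forms we use Horner's scheme.

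Introduce a new row, that is, a new coordinate of σ, for the result of each operation. Express its defining equation by a pair of opposite columns, and let Z be the set of all these columns. Replace each original column by the unit vector of the coordinate that computes it. The new matrix has the required form.

If a tight set contains Z, every direction (3) satisfies all the defining equations, and Z is retained. Open sets containing Z, with their directions and successors, therefore correspond exactly to those of D(d). Any measure for the new system gives a measure J ↦ w(J ∪ Z) for D(d), with corresponding safe directions. Give Z cost zero and apply (I).

(III) Amenta and Ziegler [1] proved that, for fixed δ, there are δ-dimensional polytopes with at most r facets whose projection on a plane has Ω(r^⌊δ/2⌋) vertices. Take δ = m/2 + 1. Write such a polytope as {v : ℓⱼ(v) ≤ 1}, with the origin in its interior and the projection given by the first two coordinates.

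After a linear change of those two coordinates, a quarter or more of the projected vertices satisfy v₁ > v₂ > 0. The function

T ↦ min over y of maxⱼ ℓⱼ(T, 1, y)

is the gauge of the projected polygon at (T, 1). It has a breakpoint at T = v₁/v₂ for each of these vertices. It has the form (8) with k = δ − 2 and all pⱼ = 1, so (10) holds with ρ = 0. Shifting z by a constant secures (9). Apply Theorem 2 with T₁ beyond the last breakpoint. ∎

In particular, the one matrix in (II) defeats all the rules (a), (b) and (c) of Section 3, under every scaling of its rows and columns. The costs must be allowed to depend on the measure. If c is known first and π* is optimal with b·π* > 0, then rule (b) with N(σ) = |σ − π*/(b·π*)| finishes in one iteration.

We turn to the dual simplex method. At a basis B whose basic solution has a negative entry, a *leaving rule* selects such a column i. The direction σ has aᵢ·σ = −1 and is orthogonal to the other columns of B. The ratio test then selects an entering column with aⱼ·σ > 0. When c = 0, all such columns are tied. Parametric rules are known to prevent cycling however the ties are resolved [16].

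**Theorem 4.** *Consider the dual simplex method on D(d).*

*(I) Let the leaving rule be any function of A, b and B. Either it cycles for c = 0 under some resolution of ties, or there are costs and a dual feasible starting basis from which it makes at least 2ᵈ nondegenerate pivots, however ties are resolved.*

*(II) For c = 0 there are a starting basis and a fixed way of resolving ties under which every leaving rule, even one with memory or randomization, makes at least 2ᵈ pivots.*

*Proof.* (I) Suppose the rule cannot cycle. Let w(B) be the greatest number of pivots it can make from B when c = 0. Every pivot of the rule lowers w, whatever the costs. We repeat Section 5 with bases in place of tight sets, using the rule's direction and only successors that add a single column.

To define w* we need one loose basis. On each side take the d + 1 columns f coming from T − y₀ ≤ 2 and from 2yᵢ₋₁ − yᵢ ≤ 1, together with the column F belonging to the first of them. These m columns span H⁺ and H⁻, hence the forms t and g, and hence all forms by triangularity. They are loose, as y⁺ = y⁻ = ρ shows.

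The proof of the Lemma adds only one column at a time, so it applies with the minimum taken over bases. It produces a basis J₀. The proof of Theorem 2 uses only that the current columns are tight and that w decreases, so steps of length zero do no harm. At least 2ᵈ steps must increase T.

(II) Let v(B) be the least number of pivots within which some strategy can guarantee termination from B against every resolution of ties, with v(B) = ∞ if there is no such number. Resolve ties by choosing the successor of largest v. Then v falls by at most one per pivot, whatever the leaving rule. It remains to find B with v(B) ≥ 2ᵈ.

If some v(B) is infinite, we are done. Otherwise choose at each nonoptimal basis a leaving column all of whose successors have smaller v. This rule cannot cycle. By (I) it has a sequence of at least 2ᵈ pivots, along which v strictly decreases. ∎

By duality, Theorem 4 applies to entering rules of the primal simplex method, with the roles of the costs and the right-hand side exchanged.

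## 7. NUMERICAL EXAMPLE

For d = 2 the doubled problem has 8 rows and 28 columns. The measure determines the side s and the zero-cost columns J₀. For 1 ≤ T ≤ 3 it has no influence on the path on side s, which is recorded in Table 1.

**Table 1. THE FORCED PATH FOR d = 2**

| T | Yˢ | φ(T) | sG | slope of sG to the next row |
|---|---|---|---|---|
| 1 | (−1, 1, 1) | −27/16 | 69/16 | 25/4 |
| 3/2 | (−1/2, 0, −1) | −25/16 | 119/16 | 27/4 |
| 2 | (0, −1, 1) | −19/16 | 173/16 | 29/4 |
| 5/2 | (1/2, 0, −1) | −9/16 | 231/16 | 31/4 |
| 3 | (1, 1, 1) | 5/16 | 293/16 | |

The four slopes are distinct, so at least four iterations are needed. Each increase of d adds two rows and eight columns and doubles this number.
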